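# Moving Least Squares on Clustered Samples: The Exact Worst-Case Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moving Least Squares (MLS) of degree $k-1$ approximates derivatives of order $m\le k-1$ at the rate $h^{k-m}$ on quasi-uniform samples with fill distance $h$. Tapiro Moshe, Aizenbud and Sober extended this rate to i.i.d. samples whose density is bounded above and below. We determine how much of it is lost under stronger clustering. Let $k\ge2$ and let the dimension be $d\ge2$. Let the support radius be a sufficiently large fixed multiple of $h$, and let the weight vanish to order $\kappa\ge k$ at the edge of its support. For large $\rho$, the worst-case error over samples with mesh ratio at most $\rho$ has exact order
$$
h^{k-m}\rho^{\gamma+m\zeta},\qquad \gamma=\max\Big\{\frac{d(k-1)}{2k-1},\frac{d-1}{2}\Big\},\qquad \zeta=\max\Big\{\frac{d}{\kappa+1},\frac{d-1}{\kappa}\Big\}.
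$$
We also find the exact worst-case order for i.i.d. samples whose density exceeds a small constant and lies in a large ball of $L^q$, $1<q\le\infty$. Finally, for $1<q<\infty$, the function values converge at the rate $h^k$ in $L^r$ for every $L^q$ density that is bounded below if and only if $r\le 2q+(q-1)/(k-1)$. All lower bounds hold for exact samples of a polynomial of degree $k$.

**Keywords.** Moving least squares; local polynomial regression; mesh ratio; random sampling; lower bounds; Remez inequality.

## 1 Introduction

Moving Least Squares (MLS) and Local Polynomial Regression (LPR) both reconstruct a function by fitting a polynomial to the data near each target point. Every sample enters the fit with a weight determined by its position relative to that point, so a dense cluster can outweigh the rest of the neighborhood. Statistics and approximation theory each exclude this possibility by an assumption on the samples.

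In statistics, the assumption concerns the design density. The multivariate analyses of Stone [12] and of Ruppert and Wand [11] use densities that are locally bounded above and below. Densities that vanish or explode at a point were studied by Gaïffas [4], for noisy data in one dimension.

In approximation theory, the assumption is quasi-uniformity: the *mesh ratio* $\rho$ of fill distance to separation stays bounded. Under this assumption Levin [7] proved the rate $h^k$, and Mirzaei [9] proved the rate $h^{k-m}$ for derivatives of order $m$. It is still used in recent MLS error estimates [5, 6]. Wendland's argument [14] bounds the Lebesgue constant by a multiple of $\sqrt N$, where $N$ is the number of samples in the support of the weight, and hence by a multiple of $\rho^{d/2}$. Lipman [8] showed by example that the factor $\sqrt N$ can occur, and removed it by changing the method to use Voronoi weights. For general least squares projections, a change of sampling density is controlled in [1] by the square root of the density ratio.

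Tapiro Moshe, Aizenbud and Sober [13] connected the two settings. An i.i.d. sample has a rapidly growing mesh ratio. They nevertheless obtained the rate $h^{k-m}$ for derivatives of the MLS function at a fixed point, provided that the density is bounded above and below. This raises three questions. What can be concluded from the fill distance and separation alone? How does the constant depend on the upper bound for the density? What remains if there is no upper bound?

We answer these questions for the unmodified method, in dimension $d\ge2$ and degree $k-1\ge1$, for weights that vanish to a finite order at the edge of a sufficiently large support. The worst-case loss is a product of two factors.

- The first comes from samples packed into a thin slab. Its exponent in $\rho$ is always smaller than Wendland's $d/2$, and changes form at $d=2k-1$.
- The second comes from samples packed just inside the edge of the support. It affects the derivatives of the MLS function, which are the subject of [13], but not the derivatives of the local polynomial used in LPR.

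We show that both factors can occur at the same point, and that no configuration is worse. To our knowledge, the exact exponents are new, including those for function values.

## 2 Preliminaries

Throughout, $d\ge2$, $k\ge2$ and $\ell=k-1$. The set $\Omega\subset\mathbb R^d$ is compact and satisfies an interior cone condition: each of its points is the vertex of a cone of fixed angle and radius contained in $\Omega$. We write $B(x,r)$ for a closed ball, $B=B(0,1)$, and $|S|$ for the volume of $S$. The space $\Pi$ of polynomials of degree at most $\ell$ has dimension $A$ and norm $\|P\|=\max_B|P|$. The vector of its monomials is $\mathbf b(t)\in\mathbb R^A$.

**Definition 1.** Let $\rho\ge1$. A finite set $X=\{x_i\}\subset\Omega$ is an *$(h,\rho)$-set* if
$$
\max_{x\in\Omega}\min_i|x-x_i|=h\qquad\text{and}\qquad \min_{i\ne j}|x_i-x_j|\ge h/\rho .
$$

**Definition 2.** Fix $\underline c>0$. For $1<q\le\infty$ and $M\ge1$, let $\mathcal P_q(M)$ be the class of probability densities $p$ on $\Omega$ with $p\ge\underline c$ and $\|p\|_{L^q}\le M$.

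The case $q=\infty$ gives the "nicely behaving" distributions of [13]. We put $1/q'=1-1/q$. An i.i.d. sample of size $n$ is denoted by $X_n$, and its fill distance by $h_n$.

**Definition 3.** A *weight of edge order* $\kappa\ge k$ is a function
$$
\Phi(t)=u(t)_+^{\kappa}\,\Psi(t),\qquad u(t)=1-|t|^2,
$$
where $\Psi\in\mathcal C^{k-1}(\mathbb R^d)$ is strictly positive.

This includes the Wendland functions of class $\mathcal C^{k-1}$. We fix such a weight. For $|t|<1$ and $|\beta|=j\le\ell$, the product rule gives
$$
\partial^\beta\Phi(t)=\kappa(\kappa-1)\cdots(\kappa-j+1)\,(-2t)^\beta\,\Psi(t)\,u(t)^{\kappa-j}+O\big(u(t)^{\kappa-j+1}\big).\tag{1}
$$
These derivatives vanish for $|t|\ge1$.

For a support radius $H$, the MLS function is $s^{\rm MLS}_{f,X}(x)=P_x^*(x)$, where
$$
P_x^*=\operatorname*{argmin}_{P\in\Pi}\sum_i\Phi\Big(\frac{x_i-x}{H}\Big)\big(P(x_i)-f(x_i)\big)^2 .
$$
As in [13], the theorems use $H=sh$, where $h$ is the fill distance of the sample itself and $s$ is fixed. Wherever the Gram matrix of this problem is invertible, $s^{\rm MLS}_{f,X}=\sum_ia_i^*f(x_i)$ with shape functions $a_i^*$ of class $\mathcal C^{k-1}$, and $\Pi$ is reproduced.

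We write $E_f=s^{\rm MLS}_{f,X}-f$. For $f\in\mathcal C^k(\mathbb R^d)$, let $|f|_k$ be the largest absolute value of a partial derivative of order $k$ on the convex hull of $\Omega$. We fix a nonzero differential operator $Q$ with constant real coefficients and of order exactly $m\le k-1$. Its principal symbol is $Q_m(\xi)$.

Positive constants $c,C$ may depend on $d,k,\Omega,\Phi,s,Q$, and in stochastic statements on $q$ and $\underline c$. They do not depend on $h,\rho,n,M,p$ or $f$. "With high probability" means with probability tending to one.

## 3 Main Results

For the lower bounds, fix any interior point $\hat x$ of $\Omega$. Choose orthonormal coordinates in which $\hat x=0$ and $Q_m(e_d)\ne0$, and put
$$
f_0(x)=x_1^k .
$$
The first theorem gives the exact dependence of the estimates of Levin and Mirzaei on the mesh ratio. Set
$$
\gamma=\max\Big\{\frac{d(k-1)}{2k-1},\frac{d-1}{2}\Big\},\qquad \zeta=\max\Big\{\frac{d}{\kappa+1},\frac{d-1}{\kappa}\Big\}.
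$$

**Theorem 1.** There is $s_0=s_0(d,k,\Omega)$ such that for every $s\ge s_0$ there are $h_0,\rho_0>0$ for which the following holds whenever $h\le h_0$.

(a) For every $\rho\ge1$, every $(h,\rho)$-set and every $f\in\mathcal C^k(\mathbb R^d)$,
$$
\max_\Omega|QE_f|\le C\,|f|_k\,\rho^{\gamma+m\zeta}\,h^{k-m}.
$$

(b) For every $\rho\ge\rho_0$ there is an $(h,\rho)$-set with
$$
|QE_{f_0}(\hat x)|\ge c\,\rho^{\gamma+m\zeta}\,h^{k-m}.
$$

The proof is in Section 5. It also shows that the bounds on fill distance and separation in [13, Theorem 1] do not by themselves imply convergence.

**Corollary 1.** Let $s\ge s_0$. For all large $n$ there is a set of at most $n$ points, with fill distance $(\log n/n)^{1/d}$ and separation at least $n^{-2/d}$, for which
$$
|QE_{f_0}(\hat x)|\ge c\,n^{(\gamma+m\zeta-k+m)/d}.
$$

For example, take a first derivative of linear MLS with the weight $(1-|t|)_+^4(4|t|+1)$. Then $\gamma+\zeta=16/15$ for $d=2$ and $\gamma+\zeta=8/5$ for $d=3$. In both cases the error in Corollary 1 tends to infinity.

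For random samples, the size of the density takes the place of the mesh ratio. Set
$$
\sigma=\frac{k-1}{2k-1-1/q}+\frac{m}{\kappa+1-1/q}.
$$

**Theorem 2.** Let $1<q\le\infty$. There is $s_1=s_1(d,k,\Omega,\underline c)$ such that the following holds for every $s\ge s_1$.

(a) For all large $n$, all $M\ge1$ and all $p\in\mathcal P_q(M)$, with probability at least $1-n^{-1/2}$,
$$
\max_\Omega|QE_f|\le C\,|f|_k\,\big(Mh_n^{-d/q}\big)^{\sigma}\,h_n^{k-m}\qquad\text{for all } f\in\mathcal C^k(\mathbb R^d).
$$

(b) There is $c_*=c_*(d,k,\Omega)>0$ such that, if $\underline c\le c_*$, then for every sufficiently large $M$ there are densities $p_n\in\mathcal P_q(M)$ with the following property. For $n$ samples from $p_n$, with high probability,
$$
|QE_{f_0}(\hat x)|\ge c\,\big(Mh_n^{-d/q}\big)^{\sigma}\,h_n^{k-m}.
$$

The proof is in Section 6. For $q=\infty$ and small $\underline c$, the theorem shows that the rate in [13, Theorem 2] cannot be improved uniformly over the densities $\underline c\le p\le\bar c$, once $\bar c$ is large. The best constant for this class has order
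$$
\bar c^{\;\frac{k-1}{2k-1}+\frac{m}{\kappa+1}}\qquad(\bar c\to\infty).
$$
For every finite $q$, a power of $h_n$ is lost.

The densities in Theorem 2(b) depend on $n$. The last theorem concerns a single density.

**Theorem 3.** Let $1<q<\infty$, $\underline c<1/|\Omega|$ and $s\ge s_1$, and put
$$
r^*=2q+\frac{q-1}{k-1}.
$$

(a) For every density $p\ge\underline c$ in $L^q$ and every $f\in\mathcal C^k(\mathbb R^d)$, we have $\|E_f\|_{L^{r^*}(\Omega)}=O_P(h_n^k)$.

(b) There are a density $p\ge\underline c$ in $L^q$ and a sequence of sample sizes along which, with high probability,
$$
|QE_{f_0}(x)|\ge \frac{h_n^{\,k-m-d/r^*}}{\log n}\qquad\text{for all } x\in B(\hat x,ch_n).
$$
Hence $\|QE_{f_0}\|_{L^r(\Omega)}$ is not $O_P(h_n^{k-m})$ for any $r>r^*$. If $d>(k-m)r^*$, then $|QE_{f_0}(\hat x)|\to\infty$ in probability along this sequence.

The proof is in Section 7.

## 4 Counting deterministic and stochastic samples in thin sets

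The upper bounds depend on how many samples fit into two kinds of sets:
$$
V(P,w)=\{t\in B:|P(t)|\le w^\ell\},\qquad W(w)=\{t:0<u(t)<w\}.
$$
We use the Remez inequality of Brudnyi and Ganzburg [3]. For a convex body $K$, a nonzero $P\in\Pi$ and $a>0$, it gives
$$
\big|\{t\in K:|P(t)|\le a^\ell\max_K|P|\}\big|\le4d\,a\,|K|.\tag{2}
$$

**Lemma 1.** Let $\|P\|=1$ and $w,\delta\in(0,1]$. Each of $V(P,w)$ and $W(w)$ has volume at most $Cw$. A $\delta$-separated subset of either has at most $C(w\delta^{-d}+\delta^{1-d})$ points.

**Remark 1.** The count for $V(P,w)$ is a form of Vitushkin's covering bound, which underlies Yomdin's discrete Remez inequality [15]. We give a short direct proof.

*Proof.* Since $W(w)\subset\{1-w<|t|<1\}$, both claims for $W(w)$ follow by comparing volumes. The volume bound for $V=V(P,w)$ follows from (2).

Take a grid of cubes of diameter $\delta/2$. Each contains at most one point of a $\delta$-separated set, so it suffices to count the cubes that meet $V$. They all lie in $2B$. By (2) on $2B$, at most $Cw\delta^{-d}$ of them satisfy $|P|\le2w^\ell$ throughout.

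On any other cube $I$ that meets $V$, there is an index $j$ with
$$
0<\max_I|P|\le2\big(\max_I|P|-\min_I|P|\big)\le\sqrt d\,\delta\max_I|\partial_jP|.
$$
Applying (2) to $\partial_jP$ with $a=1/(8d)$ shows that $|P|<C\delta|\partial_jP|$ on at least half of $I$.

Now restrict $P$ to a line parallel to $e_j$. If the restriction is constant, this inequality never holds on the line. Otherwise $|P'(t)/P(t)|\le\sum_z|t-z|^{-1}$, where $z$ runs over at most $\ell$ complex roots. The inequality then forces $t$ to lie within $C\ell\delta$ of a root. By Fubini's theorem, $\bigcup_j\{|P|<C\delta|\partial_jP|\}$ has volume $O(\delta)$ in $2B$. So there are $O(\delta^{1-d})$ cubes of the second kind. ∎

For random samples we use the relative deviation inequalities of Vapnik and Chervonenkis, in the following standard form; see [2, Section 5.1]. Let $\mathcal S$ be the class of subsets of $\mathbb R^d$ defined by at most four polynomial inequalities of degree at most $k$. This class has finite VC dimension.

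**Lemma 2.** There is $C_V=C_V(d,k)$ such that, for every density with law $\mathbb P$ and every $n\ge2$, with probability at least $1-1/n$,
$$
\tfrac12n\mathbb P(S)-C_V\log n\le\#(X_n\cap S)\le2n\mathbb P(S)+C_V\log n\qquad\text{for all } S\in\mathcal S.\tag{3}
$$

The order of the fill distance is known [10, 13]. We check that it needs no upper bound on the density. Put $\varepsilon_n=(\log n/n)^{1/d}$.

**Lemma 3.** Let $n$ be large.

(a) Among $J$ disjoint sets, each of probability at most $\log n/(4n)$, some set contains no sample with probability at least $1-n^{1/3}/J$.

(b) There are $c_1,C_1>0$, depending only on $d,k,\Omega,\underline c$, such that for every density $p\ge\underline c$, with probability at least $1-n^{-1/2}$, both (3) and $c_1\varepsilon_n\le h_n\le C_1\varepsilon_n$ hold.

*Proof.* (a) Each set is empty with probability at least $n^{-1/3}$. These events are pairwise negatively correlated, because $(1-a-a')^n\le(1-a)^n(1-a')^n$. The number $Z$ of empty sets therefore satisfies $\operatorname{Var}Z\le\mathbb EZ$. By Chebyshev's inequality, $\Pr(Z=0)\le1/\mathbb EZ$.

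(b) Let $J=\lceil4n/\log n\rceil$. For small $c_1$, the set $\Omega$ contains $2J$ disjoint balls of radius $c_1\varepsilon_n$. At least $J$ of them have probability at most $1/J$, so (a) gives the lower bound. For large $C_1$, the cone condition gives $n\mathbb P(B(x,C_1\varepsilon_n))>2C_V\log n$ for all $x\in\Omega$, so (3) gives the upper bound. The total failure probability is at most $1/n+n^{1/3}/J\le n^{-1/2}$. ∎

## 5 Proof of Theorem 1

We begin with two lemmas about an arbitrary finite sample and a free support radius $H$. All three theorems follow from them. The first turns counts in thin sets into an error bound.

**Lemma 4.** There are $c_0,H_0\in(0,1]$, depending only on $d,k,\Omega$, with the following property. Let $X\subset\Omega$ be finite, $H\le H_0$, $x\in\Omega$ and $t_i=(x_i-x)/H$. Suppose that, for some $\nu>0$, $D\ge1$ and $w,\tau\in(0,1]$:

(i) every ball of radius $c_0H$ contained in $\Omega$ contains at least $\nu$ samples;

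(ii) $\#\{i:t_i\in V(P,w)\}\le D\nu w^{-2\ell}$ for every $P\in\Pi$ with $\|P\|=1$;

(iii) $\#\{i:t_i\in W(\tau)\}\le D\nu\tau^{-\kappa}$.

Then the MLS function is well defined near $x$. With $C$ depending also on $D$,
$$
\sum_i|\partial^\alpha a_i^*(x)|\le Cw^{-\ell}(\tau H)^{-|\alpha|}\qquad(|\alpha|\le\ell),\tag{4}
$$
$$
|QE_f(x)|\le C|f|_k\,w^{-\ell}\tau^{-m}H^{k-m}.\tag{5}
$$

**Remark 2.** The Cauchy–Schwarz step below is Wendland's [14]. Its connection with the condition number appears in [6, Remarks 2.4 and 2.5]. Derivatives of the inverse Gram matrix are treated recursively, as in [9, 13]. The sharp exponents come from estimates (7) and (8).

*Proof.* We work in the coordinates $t$, in which $x=0$ and $H=1$. Then
$$
\mathscr G(y)=\sum_i\Phi(t_i-y)\mathbf b(t_i)\mathbf b(t_i)^\top,\qquad a_i^*(y)=\Phi(t_i-y)\,\mathbf b(t_i)^\top\mathscr G(y)^{-1}\mathbf b(y).
$$
Let $\lambda$ be the smallest eigenvalue of $\mathscr G(0)$.

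*The smallest eigenvalue.* For small $H_0$, the cone condition gives a ball $B'\subset B(0,1/2)$ of fixed radius inside the rescaled domain. Let $\|P\|=1$. By (2), $|P|\ge c$ somewhere in the ball concentric with $B'$ of half the radius. Also $|\nabla P|\le C$ on $B$. Hence $|P|\ge c/2$ on a ball of some fixed radius $c_0$ inside $B'$. By (i), $\sum_i\Phi(t_i)P(t_i)^2\ge c\nu$. Since all norms on $\Pi$ are equivalent,
$$
\lambda\ge c\nu.\tag{6}
$$
In particular, $\mathscr G$ is invertible near $0$.

*The total weight.* Choose $P$ with $\|P\|=1$ whose coefficient vector is an eigenvector for $\lambda$. Then $\sum_i\Phi(t_i)P(t_i)^2\le C\lambda$. Split the samples according to whether $t_i\in V(P,w)$. By (ii) and (6),
$$
\sum_i\Phi(t_i)\le C\nu w^{-2\ell}+w^{-2\ell}\sum_i\Phi(t_i)P(t_i)^2\le Cw^{-2\ell}\lambda.\tag{7}
$$

*The edge of the support.* Put $\omega_i=\max\{u(t_i),\tau\}^\kappa$ if $|t_i|<1$, and $\omega_i=0$ otherwise. By (1), $|\partial^\beta\Phi(t_i)|\le C\tau^{-|\beta|}\omega_i$ for $|\beta|\le\ell$. Moreover, $\omega_i\le C\Phi(t_i)+\tau^\kappa\mathbf 1_{W(\tau)}(t_i)$. Hence (iii), (6) and (7) give
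$$
\sum_i\omega_i\mathbf b(t_i)\mathbf b(t_i)^\top\preceq C\mathscr G(0)+C\nu I\preceq C\mathscr G(0),\qquad \sum_i\omega_i\le Cw^{-2\ell}\lambda,\tag{8}
$$
where $\preceq$ is the order of quadratic forms.

*The shape functions.* Let $R=\mathscr G(0)^{-1/2}$ and $\widehat{\mathscr G}(y)=R\mathscr G(y)R$. Then $\widehat{\mathscr G}(0)=I$, and (8) gives $\|\partial^\beta\widehat{\mathscr G}(0)\|\le C\tau^{-|\beta|}$. Differentiating $\widehat{\mathscr G}\widehat{\mathscr G}^{-1}=I$ gives the same bounds for $\widehat{\mathscr G}^{-1}$, by induction on $|\beta|$. Now
$$
a_i^*(y)=\Phi(t_i-y)\,(R\mathbf b(t_i))^\top\widehat{\mathscr G}(y)^{-1}R\mathbf b(y),\qquad |R\,\partial^\beta\mathbf b(0)|\le C\lambda^{-1/2}.
$$
The product rule and the Cauchy–Schwarz inequality give
$$
\sum_i|\partial^\alpha a_i^*(0)|\le C\tau^{-|\alpha|}\lambda^{-1/2}\Big(\sum_i\omega_i\Big)^{1/2}\Big(\sum_i\omega_i|R\mathbf b(t_i)|^2\Big)^{1/2}.
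$$
By (8), the last sum is the trace of a matrix bounded by $CI$, and $\sum_i\omega_i\le Cw^{-2\ell}\lambda$. Undoing the scaling proves (4).

Finally, let $P_f\in\Pi$ be the Taylor polynomial of $f$ at $x$. Polynomial reproduction gives
$$
\partial^\alpha E_f(x)=\sum_i\partial^\alpha a_i^*(x)\,(f-P_f)(x_i)\qquad(|\alpha|\le\ell).\tag{9}
$$
Only samples with $|x_i-x|<H$ contribute, and at these $|f-P_f|\le C|f|_kH^k$. This proves (5). ∎

We next construct configurations that attain (5). The idea is to place many samples in a slab of thickness $w$, at positions where $f_0$ almost agrees with an element of $\Pi$ that has size $w^{-\ell}$ away from the slab.

Write $z=(z',z_d)$, and consider the surface
$$
\Sigma=\{z:\ |z'|<1/4,\ z_1>0,\ z_d=z_1^{k/\ell}\},
$$
on which $z_1^k=z_d^\ell$. No nonzero element of $\Pi$ vanishes on $\Sigma$. Indeed, the substitution $z_1=t^\ell$, $z_d=t^k$ sends the monomials $z_1^iz_d^j$ with $i+j\le\ell$ to distinct powers of $t$, because $i\ell+jk$ determines $i$ modulo $k$. We may therefore fix $z^{(1)},\dots,z^{(A)}\in\Sigma$ such that the vectors $\mathbf b(z^{(j)})$ form a basis of $\mathbb R^A$. Since $\Sigma$ is a graph, these points have distinct projections on the first $d-1$ coordinates.

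For small $\eta>0$ and $w,\tau\in(0,\eta^2]$, define
$$
Z_w(y)=\Big(y',\frac{y_d+1/4}{w}\Big),\qquad K_j=Z_w^{-1}\big(z^{(j)}+[-\eta,\eta]^d\big),
$$
$$
K_*=\big\{y:\ 1-2\tau\le|y|\le1-\tau,\ \ \big|y/|y|-e_d\big|\le\eta\big\}.
$$
Thus the $K_j$ are flat boxes and $K_*$ is a thin spherical cap. We take $\eta$ so small that these $A+1$ sets are at mutual distance at least $\eta$, and that each $K_j$ lies in $\{1/8\le|y|\le1/2\}$.

**Lemma 5.** Let $\Theta\ge2$. There are $\eta,c>0$, depending only on $d,k,\Phi,Q,\Theta$, with the following property. Let $w,\tau,H_1\in(0,\eta^2]$, $\nu\ge1$ and $H_1\le H\le\Theta H_1$, and put
$$
N=\nu w^{-2\ell}/\eta,\qquad N_*=\nu\tau^{-\kappa}.
$$
Suppose that the points of $X/H_1$ in $B(0,2\Theta)$ can be partitioned into sets $Y_0,Y_1,\dots,Y_A,Y_*$ such that
$$
\#Y_0\le\nu,\qquad Y_j\subset K_j\ \text{ and }\ N\le\#Y_j\le4N\quad(1\le j\le A).
$$

(a) If $Y_*$ is empty, then $|QE_{f_0}|\ge c\,w^{-\ell}H_1^{k-m}$ on $B(0,H_1/8)$.

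(b) If $m\ge1$, $H\le(1+\tau)H_1$, $Y_*\subset K_*$ and $N_*\le\#Y_*\le4N_*$, then
$$
|QE_{f_0}(0)|\ge c\,w^{-\ell}\tau^{-m}H_1^{k-m}.
$$

*Proof.* Until $\eta$ is fixed at the end, all constants are independent of $\eta$. Put $y=x/H_1$ and $\theta=H/H_1$. Since $f_0$ is homogeneous,
$$
QE_{f_0}(x)=H_1^{k-m}\,\widetilde Q\widetilde E(y).
$$
Here $\widetilde E$ is the MLS error of $f_0$ for the samples $y_i=x_i/H_1$ and the radius $\theta$. The operator $\widetilde Q$ equals $Q_m(\partial)$ plus lower order terms with coefficients $O(H_1)$.

We use the basis $\widetilde{\mathbf b}=\mathbf b\circ Z_w$ of $\Pi$. Put $\chi(y)=(y_d+1/4)^\ell$ and $P_0=w^{-\ell}\chi\in\Pi$. Let $\mathbf e\in\mathbb R^A$ be the coordinate vector of the monomial $z_d^\ell$. Every other monomial has degree less than $\ell$ in $z_d$, so
$$
\mathbf v:=w^\ell\,\widetilde{\mathbf b}=\chi\,\mathbf e+O(w),\tag{10}
$$
where the remainder is a vector of polynomials with coefficients $O(w)$. Define
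$$
G(y)=\frac1N\sum_i\Phi\Big(\frac{y_i-y}{\theta}\Big)\widetilde{\mathbf b}(y_i)\widetilde{\mathbf b}(y_i)^\top,\qquad
g(y)=\frac1N\sum_i\Phi\Big(\frac{y_i-y}{\theta}\Big)\widetilde{\mathbf b}(y_i)\,(f_0-P_0)(y_i).
$$
Wherever $G$ is invertible, MLS reproduces $P_0$, and therefore
$$
w^\ell\widetilde E=\chi-w^\ell f_0+\mathbf v^\top G^{-1}g.\tag{11}
$$
Write $G=G_0+G_*$ and $g=g_0+g_*$, where the starred terms are the sums over $Y_*$.

Let $|y|\le1/8$, so that only samples in $B(0,2\Theta)$ contribute. A sample $y_i\in Y_j$ with $j\ge1$ has weight at least $c$. By the definition of $\Sigma$, it satisfies
$$
\widetilde{\mathbf b}(y_i)=\mathbf b(z^{(j)})+O(\eta),\qquad (f_0-P_0)(y_i)=O(\eta).
$$
On $Y_0$, both $\widetilde{\mathbf b}$ and $f_0-P_0$ are $O(w^{-\ell})$. So $Y_0$ contributes $O(\nu w^{-2\ell}/N)=O(\eta)$ to $G_0$, to $g_0$, and to their derivatives. For small $\eta$, it follows that
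$$
G\succeq G_0\succeq cI,\qquad \|\partial^\beta G_0\|\le C,\qquad |\partial^\beta g_0|\le C\eta\qquad(|y|\le1/8,\ |\beta|\le\ell).\tag{12}
$$

(a) By (10) and (12), the last term of (11) and its derivatives up to order $\ell$ are $O(\eta)$. Hence
$$
w^\ell\widetilde Q\widetilde E(y)=Q_m(e_d)\frac{\ell!}{(\ell-m)!}\,(y_d+1/4)^{\ell-m}+O(\eta).
$$
For small $\eta$, this is bounded away from zero on $B(0,1/8)$.

(b) For $y_i\in Y_*$, the point $t=y_i/\theta$ satisfies $\tau\le u(t)\le6\tau$ and $|t-e_d|\le\eta+3\tau$. By (1),
$$
\|\partial^\beta G_*(0)\|+|\partial^\beta g_*(0)|\le C\,\frac{N_*}{N}\,w^{-2\ell}\tau^{\kappa-|\beta|}=C\eta\,\tau^{-|\beta|}.
$$
Combine this with (12) and $\tau\le\eta^2$. At $y=0$ we obtain $cI\preceq G\preceq CI$ and $\tau^{|\beta|}|\partial^\beta g|\le C\eta$ for all $|\beta|\le\ell$. For $1\le|\beta|\le\ell$ we also obtain
$$
\tau^{|\beta|}\big(|\partial^\beta\mathbf v|+\|\partial^\beta G\|+\|\partial^\beta G^{-1}\|\big)\le C\eta.
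$$

Apply $\tau^m\widetilde Q$ to (11) at $y=0$. Since $m\ge1$, the contributions of $\chi-w^\ell f_0$ and of the lower order part of $\widetilde Q$ are $O(\tau)$. In the product rule for the remaining part, every term in which $\mathbf v$ or $G^{-1}$ is differentiated is $O(\eta^2)$. The term in which all derivatives fall on $g_0$ is $O(\tau)$. Therefore
$$
\tau^mw^\ell\widetilde Q\widetilde E(0)=\mathbf v(0)^\top G(0)^{-1}\,\tau^mQ_m(\partial)g_*(0)+O(\eta^2).\tag{13}
$$

For $y_i\in Y_*$, put
$$
\varphi_i=\tau^m\,Q_m(\partial_y)\Phi\Big(\frac{y_i-y}{\theta}\Big)\Big|_{y=0}.
$$
By (1), for small $\eta$ all the $\varphi_i$ have the sign of $Q_m(e_d)$, and $c\tau^\kappa\le|\varphi_i|\le C\tau^\kappa$. Hence $c\nu\le\sum_{Y_*}|\varphi_i|\le C\nu$. Now use (10), the relation $w^\ell(f_0-P_0)=-\chi+O(w)$, and $w^{-2\ell}/N=\eta/\nu$. The main term of (13) becomes
$$
-\chi(0)\,\big(\mathbf e^\top G(0)^{-1}\mathbf e\big)\,\frac{\eta}{\nu}\sum_{y_i\in Y_*}\varphi_i\,\chi(y_i)^2+O(\eta w).
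$$
Here $\chi(0)=4^{-\ell}$, $\chi\ge c$ on $K_*$, and $\mathbf e^\top G(0)^{-1}\mathbf e\ge c$. So (13) has absolute value at least $c\eta-C\eta^2$. Fixing a small $\eta$ completes the proof. ∎

*Proof of Theorem 1.* Put $w_\rho=\rho^{-\gamma/\ell}$ and $\tau_\rho=\rho^{-\zeta}$. The definitions of $\gamma$ and $\zeta$ give
$$
\max\{w_\rho\rho^d,\rho^{d-1}\}=w_\rho^{-2\ell},\qquad \max\{\tau_\rho\rho^d,\rho^{d-1}\}=\tau_\rho^{-\kappa}.\tag{14}
$$

(a) Take $s_0=1/c_0$ and $h_0\le H_0/s$. Condition (i) of Lemma 4 holds with $\nu=1$. The rescaled samples are $1/(s\rho)$-separated. By Lemma 1 and (14), conditions (ii) and (iii) hold at every $x\in\Omega$ with $w=w_\rho$, $\tau=\tau_\rho$ and a fixed $D$. The claim is then (5).

(b) We apply Lemma 5 with
$$
\Theta=2,\qquad H_1=H=sh,\qquad \nu=(8s+1)^d,\qquad w=Lw_\rho,\qquad \tau=L\tau_\rho,
$$
where $L\ge1$ is a constant to be chosen. Let $\delta=1/(s\rho)$.

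The box $K_j$ has volume at least $cw$, and its projection on the first $d-1$ coordinates has measure at least $c$. The balls of radius $\delta$ around a maximal $\delta$-separated subset of $K_j$ cover it. By (14), such a subset has at least
$$
c\max\{w\rho^d,\rho^{d-1}\}\ge c\,w_\rho^{-2\ell}=cL^{2\ell}w^{-2\ell}
$$
points. In the same way, $K_*$ has a $\delta$-separated subset with at least $cL^\kappa\tau^{-\kappa}$ points. Fix $L$ so that these numbers exceed $2N$ and $2N_*$. Then fix $\rho_0$ so that $w,\tau,\delta\le\eta^2$ for $\rho\ge\rho_0$.

Select $\lceil N\rceil$ of the separated points in each $K_j$ and, if $m\ge1$, select $\lceil N_*\rceil$ of them in $K_*$. Multiplying by $H$ gives an $h/\rho$-separated set.

It remains to make the fill distance exactly $h$. Take $h_0$ so small that $B(0,11H)\subset\Omega$, and let $y_0=10He_1$. Add a maximal $h$-separated subset of the sphere $|x-y_0|=h$. Then, for as long as possible, add points of $\Omega\setminus\{|x-y_0|<h\}$ that are at distance at least $h$ from all points already chosen. Call the result $X$.

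Every point of $\Omega$ outside this open ball is within $h$ of $X$, and $y_0$ is at distance exactly $h$. For the other points of the ball we use a consequence of the cosine rule:
$$
|x-y_0|\le|z-y_0|\ \text{ and }\ \angle(x-y_0,z-y_0)\le\pi/3\quad\Longrightarrow\quad|x-z|\le|z-y_0|.\tag{15}
$$
By maximality, every direction is within angle $\pi/3$ of a sample on the sphere. Hence $X$ is an $(h,\rho)$-set.

The added points are $h$-separated, so at most $\nu$ of them lie in $B(0,4H)$. These form $Y_0$ after rescaling. The claim follows from Lemma 5(a) if $m=0$, and from Lemma 5(b) if $m\ge1$. ∎

*Proof of Corollary 1.* Take $h=\varepsilon_n$ and $\rho=(n\log n)^{1/d}$. The set just constructed has $O(h^{-d}+\rho^{2\gamma}+\rho^{\kappa\zeta})$ points. This is $o(n)$, because $2\gamma<d$ and $\kappa\zeta<d$. The error bound follows from $h\ge n^{-1/d}$ and $\rho\ge n^{1/d}$. ∎

**Remark 3 (The Lebesgue constant).** By (4), (9) and the case $m=0$ of Theorem 1, the worst-case value of $\sum_i|a_i^*(x)|$ over $(h,\rho)$-sets has exact order $\rho^\gamma$ for large $\rho$. The extremal sets have about $\rho^{2\gamma}$ samples in the support, in agreement with the factor $\sqrt N$ of [8, 14]. The bound $\rho^{d/2}$ is not attained, because separation prevents $\rho^d$ samples from crowding near the zero set of a polynomial.

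**Remark 4 (The two kinds of derivative).** The LPR estimate of $Qf(x)$ is $(QP_x^*)(x)$, computed with the weights held fixed. For this estimate, only $\mathbf b(y)$ is differentiated in the proof of Lemma 4. Its error on an $(h,\rho)$-set is therefore at most $C|f|_k\rho^\gamma h^{k-m}$. The factor $\rho^{m\zeta}$ is specific to differentiating the MLS function.

## 6 Proof of Theorem 2

*Proof of part (a).* Work on the event of Lemma 3(b). Put $H=sh_n$ and $\nu=\frac14\underline c\,|B|(c_0H)^dn$. For large $n$ we have $H\le H_0$. Since $h_n\ge c_1\varepsilon_n$, we can choose $s_1\ge1$ so that $\nu\ge C_V\log n$ for all $s\ge s_1$. Then (3) gives condition (i) of Lemma 4.

Extend $p$ by zero outside $\Omega$, and define
$$
T(x)=1+H^{-d/q}\|p\|_{L^q(B(x,H))}.
$$
By Lemma 1 and Hölder's inequality, the sets $x+HV(P,w)$ with $\|P\|=1$, and the set $x+HW(w)$, have probability at most $CT(x)w^{1/q'}H^d$. They belong to $\mathcal S$. Since (3) holds simultaneously on $\mathcal S$, it applies to them although $H$ is random. Each therefore contains at most $C\nu(T(x)w^{1/q'}+1)$ samples.

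It follows that conditions (ii) and (iii) hold with a fixed $D$ and
$$
w=T(x)^{-1/(2\ell+1/q')},\qquad \tau=T(x)^{-1/(\kappa+1/q')}.
$$
Lemma 4 now gives
$$
|QE_f(x)|\le C|f|_k\,T(x)^\sigma h_n^{k-m}\qquad\text{for all } x\in\Omega.\tag{16}
$$
The claim follows from $T(x)\le CMh_n^{-d/q}$. ∎

For the lower bounds we need a random version of the configuration in Lemma 5. Given $\Theta$, $w$, $\tau$ and a deterministic $H_1$ of order $\varepsilon_n$, put
$$
\nu=\frac{4|B|(2\Theta H_1)^d\,n}{|\Omega|},
$$
and define $N$ and $N_*$ as in that lemma. Let $p_{\rm slab}$ be constant on each box $H_1K_j$, with mass $2N/n$ on each, and zero elsewhere. Let $p_{\rm edge}$ be constant on $H_1K_*$, with mass $2N_*/n$, and zero elsewhere. These sets have volumes of order $wH_1^d$ and $\tau H_1^d$, so
$$
\|p_{\rm slab}\|_{L^q}\le CH_1^{d/q}w^{-2\ell-1/q'},\qquad \|p_{\rm edge}\|_{L^q}\le CH_1^{d/q}\tau^{-\kappa-1/q'}.\tag{17}
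$$

**Lemma 6.** Suppose that on $B(0,2\Theta H_1)$ the sampling density is the sum of $p_{\rm slab}$, possibly $p_{\rm edge}$, and a constant in $[0,2/|\Omega|]$. Then with high probability the sample has a partition with the locations and cardinalities required in Lemma 5. The set $Y_*$ is empty if $p_{\rm edge}$ is absent.

*Proof.* Generate the sample as a mixture, and label each point by its component. Then $\#Y_j$ and $\#Y_*$ are binomial with means $2N$ and $2N_*$, and $\#Y_0$ is binomial with mean at most $\nu/2$. Since $N,N_*\ge\nu\to\infty$, Chebyshev's inequality applies. ∎

One difficulty remains. Lemma 5(b) requires the random radius $sh_n$ to be known within a factor $1+\tau$, and for finite $q$ the number $\tau$ will be polynomially small in $n$. We design the density so that it also fixes the fill distance to this precision.

*Proof of part (b).* Define $h_*$ by $n\underline c\,|B|h_*^d=\frac14\log n$. Put $H_1=sh_*$, $\Theta=2$, and
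$$
T=MH_1^{-d/q},\qquad w=LT^{-1/(2\ell+1/q')},\qquad \tau=LT^{-1/(\kappa+1/q')},
$$
where $L\ge1$ is a constant to be chosen. We keep $M$ fixed and let $n\to\infty$.

*The density.* Fix a closed ball in the interior of $\Omega$ that does not contain $0$. In it choose $J=\lceil\sqrt n\rceil$ centers at mutual distance at least $10h_*$. This is possible because $Jh_*^d\to0$. Call the open ball of radius $h_*$ around a center a *room*. Call the shell between the radii $h_*$ and $(1+\tau)h_*$ its *wall*.

Let $p_{\rm wall}$ equal $1/(\tau|\Omega|)$ on the walls and zero elsewhere. Let $p_{\rm base}$ equal $\underline c$ in the rooms and a constant $a$ on the rest of $\Omega$. Put
$$
p_n=p_{\rm base}+p_{\rm wall}+p_{\rm slab}+p_{\rm edge},
$$
omitting $p_{\rm edge}$ if $m=0$. Choose $a$ so that the total mass is one.

The volume of the rooms and the mass of $p_{\rm wall}$ are $O(Jh_*^d)$. The masses of $p_{\rm slab}$ and $p_{\rm edge}$ are at most $CH_1^dT=CMH_1^{d/q'}$. All of these tend to zero, so $a\to1/|\Omega|$. If $c_*\le1/(2|\Omega|)$, then for large $n$ we have $\underline c\le1/(2|\Omega|)\le a\le2/|\Omega|$. In particular, $p_n\ge\underline c$.

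*Its norm.* By (17), $\|p_{\rm slab}\|_{L^q}+\|p_{\rm edge}\|_{L^q}\le CM/L$. Since $\kappa\ge2$, we have $\tau^{-1/q'}\le T^{1/3}$. Hence, for large $n$,
$$
\|p_{\rm wall}\|_{L^q}\le C\tau^{-1/q'}(Jh_*^d)^{1/q}\le CM^{1/3}\big(Jh_*^{2d/3}\big)^{1/q}\le CM^{1/3}.
$$
Also $\|p_{\rm base}\|_{L^q}\le C$. Fix $L$ so that the slab and edge terms total at most $M/2$. For every sufficiently large $M$, we then have $p_n\in\mathcal P_q(M)$ and $w,\tau\le\eta^2$.

*The fill distance.* Each room has probability $\log n/(4n)$. By Lemma 3(a), with high probability some room is empty, so $h_n\ge h_*$.

For the reverse bound, we associate a set $S_x\in\mathcal S$ with each $x\in\Omega$.

- If $x$ lies in a room, let $S_x$ be the part of its wall within angle $\pi/3$ of the direction from the center to $x$. At the center itself, use any direction. By (15), $S_x\subset B(x,(1+\tau)h_*)$.
- If $x$ lies in no room but $B(x,h_*)$ meets one, let $v$ be the unit vector from that room's center toward $x$. Put $S_x=B(x+h_*v/2,h_*/2)$. This ball lies in $\Omega\cap B(x,h_*)$ and misses all rooms.
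- Otherwise, let $S_x$ be a ball in $\Omega\cap B(x,h_*)$ of radius proportional to $h_*$, given by the cone condition.

In each case $\mathbb P(S_x)\ge c_2h_*^d$, where $c_2$ depends only on $d$ and $\Omega$. If $c_*$ is small enough, then
$$
n\mathbb P(S_x)\ge\frac{c_2\log n}{4\underline c\,|B|}>2C_V\log n .
$$
By (3), with high probability every $S_x$ contains a sample. Thus
$$
h_*\le h_n\le(1+\tau)h_*.
$$

*The error.* We now have $H_1\le H\le(1+\tau)H_1$ with high probability. Lemmas 5 and 6 give
$$
|QE_{f_0}(0)|\ge c\,w^{-\ell}\tau^{-m}H_1^{k-m}\ge c\,T^\sigma H_1^{k-m}.
$$
Since $H_1$ is comparable to $h_n$, this is the claim. ∎

## 7 Divergence of the Approximation

The function $T(x)$ in (16) can be large only on a small set, which preserves the classical rate in weak enough norms. In the other direction, slabs at widely separated scales can be combined into one density.

*Proof of Theorem 3.* For $m=0$, the exponent $\sigma$ equals $\sigma_0=\ell/(2\ell+1/q')$. Note that $\sigma_0<1/2$ and $r^*=q/\sigma_0$.

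(a) By Fubini's theorem, $\int_\Omega T(x)^q\,dx\le C(1+\|p\|_{L^q}^q)$. Apply (16) with $Q$ the identity, raise it to the power $r^*$, and integrate.

(b) Take $c_1,C_1$ from Lemma 3(b). For each large $n$, put
$$
H_1=sc_1\varepsilon_n,\qquad \Theta=\max\{2,C_1/c_1\},\qquad w=\Big(\frac{H_1^{-d/q}}{\log n}\Big)^{-1/(2\ell+1/q')}.
$$
Let $p^{(n)}$ be the corresponding function $p_{\rm slab}$. It is supported in $\{H_1/8\le|x|\le H_1/2\}$. By (17), its $L^q$ norm is at most $C/\log n$, and hence so is its mass, up to a constant.

We can therefore choose large $n_1<n_2<\cdots$, increasing so fast that:

1. $\sum_i\|p^{(n_i)}\|_{L^q}<\infty$ and $\sum_i\int p^{(n_i)}\le1-\underline c|\Omega|$;
2. $n_i\sum_{j>i}\int p^{(n_j)}\to0$;
3. for $j<i$, the support of $p^{(n_j)}$ misses $B(0,2\Theta sc_1\varepsilon_{n_i})$.

Let $p=a+\sum_ip^{(n_i)}$ on $\Omega$, where the constant $a\in[\underline c,1/|\Omega|]$ makes the total mass one. Then $p\ge\underline c$ and $p\in L^q$.

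Take $n=n_i$. By property 2, with high probability no sample comes from a component with $j>i$. By property 3, the components with $j<i$ place no sample in $B(0,2\Theta H_1)$. The remaining components have the counts described in Lemma 6, with $Y_*$ empty. Lemma 3(b) gives $H_1\le H\le\Theta H_1$ with high probability. By Lemma 5(a), on $B(0,H_1/8)$,
$$
|QE_{f_0}|\ge c\,w^{-\ell}H_1^{k-m}\ge c\,(\log n)^{-\sigma_0}\,h_n^{\,k-m-d/r^*}.
$$
Since $\sigma_0<1$, this gives the stated bound for large $i$. Integrating over the ball yields
$$
h_n^{-(k-m)}\|QE_{f_0}\|_{L^r(\Omega)}\ge\frac{c\,h_n^{-d(1/r^*-1/r)}}{\log n},
$$
which tends to infinity when $r>r^*$. The divergence at $\hat x$ for $d>(k-m)r^*$ follows from the pointwise bound. ∎

**Remark 5 (An example in three dimensions).** For linear MLS, $r^*=3q-1$. Thus, for every $1<q<4/3$, there is a single $L^q$ density on the unit cube of $\mathbb R^3$, bounded below, for which the MLS gradient of a quadratic polynomial diverges at $\hat x$ along a subsequence.

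**Remark 6 (The source of the loss).** These lower bounds concern the unmodified method. The samples themselves carry enough information for the classical rate. A maximal $h$-separated subset of $X$ has fill distance at most $2h$, and Theorem 1(a) applied to this subset gives the error $O(h^{k-m})$. Lipman's reweighting [8] is another remedy for the Lebesgue constant.

## 8 Conclusion

For $d,k\ge2$, weights of finite edge order and a sufficiently large support factor, we have determined the worst-case cost of clustering in MLS. It is $\rho^{\gamma+m\zeta}$ in terms of the mesh ratio. It is $(Mh_n^{-d/q})^\sigma$ for densities that exceed a small constant and have $L^q$ norm at most a large $M$. Consequently, the independence assumption in [13] cannot be replaced by the bounds on fill distance and separation proved there. Nor can the upper bound on the density be replaced by any finite integrability assumption.

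Two questions remain open. For derivatives, (16) gives the classical rate in $L^r$ when $r\le q/\sigma$, and Theorem 3 excludes it when $r>r^*$. These thresholds coincide only for $m=0$. Also, the densities that realize the edge factor in Theorem 2 depend on $n$, and we have not determined whether a single density can realize it.
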